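# Minimality of a Pair of Polytopes Is Undecidable in $\mathbb{R}^4$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pair of compact convex sets is minimal if no smaller pair represents the same quasidifferential. We prove that minimality of a pair of rational polytopes in $\mathbb{R}^n$ can be decided in polynomial time for $n\le 3$, and by no algorithm for $n\ge 4$. More precisely, for every fixed $n\ge4$ the problem is $\Pi^0_2$-complete. It remains undecidable if only polytopes are admitted in the smaller pair.

Keywords: *Minimal pairs of compact convex sets, quasidifferentials, undecidability*

MSC 2020: Primary 52A20, secondary 52B55, 49J52, 03D35

## 1. Introduction

The calculus of Demyanov and Rubinov [5] applies to functions $f:\mathbb{R}^n\to\mathbb{R}$ whose directional derivative has the form

$$f'(x_0;\cdot)=p_A-p_B,\qquad p_A(x)=\max_{a\in A}\langle a,x\rangle,$$

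with nonempty compact convex sets $A$ and $B$. The pair $(A,-B)$ is then a quasidifferential of $f$ at $x_0$. For piecewise linear $f$ both sets can be taken to be polytopes. The rules of the calculus tend to enlarge the sets, so one wants to know when they can be made smaller.

Pairs $(A,B)$ and $(C,D)$ give the same derivative exactly when $A+D=B+C$, and are then called *equivalent*. If also $C\subset A$, $D\subset B$ and $(C,D)\ne(A,B)$, we call $(C,D)$ a *reduction* of $(A,B)$. It is *polytopal* if $C$ and $D$ are polytopes. A pair with no reduction is *minimal*.

Every pair contains an equivalent minimal pair [11]. In the plane this pair is unique up to translation [7, 14], and two polygons form a minimal pair exactly when they have at most one outer edge normal in common (see [10]). In higher dimensions there are many sufficient conditions for minimality and many techniques of reduction [1, 9, 12, 13], but to our knowledge no complete test, even for polytopes. Grzybowski [8] proved that in $\mathbb{R}^3$ every minimal pair equivalent to a pair of polytopes consists of polytopes. He asked for an extension to $n>3$, for bounds on the number of vertices, and for effective constructions. The papers [4, 18] study a different notion of minimality, based on the size of a piecewise linear decomposition.

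We determine the dimensions in which a complete test exists. For rational polytopes and $n\le3$, minimality is decidable in polynomial time (Theorem 1). For every fixed $n\ge4$ it is $\Pi^0_2$-complete, that is, exactly as hard as deciding whether a program prints infinitely many symbols (Theorem 2). Consequently, no effective list of criteria recognizes all minimal pairs of rational polytopes in $\mathbb{R}^4$, and no effective list of reduction techniques detects all the others. The existence of a polytopal reduction is undecidable as well (Theorem 3), and the number of vertices it may need has no computable bound (Corollary 2). We do not settle the question of Pallaschke and Urbański [13] whether every pair of polytopes is equivalent to *some* minimal pair of polytopes.

The proof translates minimality into a question about locally concave functions, which are familiar from the theory of Bellman functions [16]. We then show that in $\mathbb{R}^4$ such functions simulate systems of functional inequalities in one variable. Encoding computations by products of nonnegative matrices is a classical technique [19, 3]. A related encoding of words by plane convex sets appears in Folkerts' undecidability theorem for mixed volumes [6].

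## 2. Main body

Fans and piecewise linear functions have finitely many pieces, and *homogeneous* means positively homogeneous of degree one. Rational polytopes are given by their vertices. To *construct* means to produce by an algorithm. Minimality does not depend on the ambient space, so we assume $n\ge2$.

The formula $\varphi=p_A-p_C=p_B-p_D$ identifies the reductions of $(A,B)$ with the nonzero homogeneous functions $\varphi\ge0$ for which $p_A-\varphi$ and $p_B-\varphi$ are convex. If $A$ and $B$ are polytopes, polytopal reductions correspond to piecewise linear $\varphi$.

**Definition 1.**

(i) A *wall* is a convex polyhedral cone of dimension $n-1$, and a *screen* is a finite union of walls. The *walls of a polytope* are the normal cones of its edges.

(ii) For polytopes $A,B$, the screen $S(A,B)$ is the union of all $(n-1)$-dimensional intersections of a wall of $A$ with a wall of $B$.

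(iii) Let $S$ be a screen. A function on $\mathbb{R}^n$ is *$S$-concave* if it is homogeneous, Lipschitz, and concave near every point outside $S$.

The screen $S(A,B)$ records the equiparallel edges considered by Bauer [1].

**Remark 1.** An $S$-concave function is concave on every segment disjoint from $S$, hence on every limit of such segments. Almost every translate of a segment misses a given finite union $N$ of cones of dimension at most $n-2$. It therefore suffices in (iii) to check points outside $S\cup N$.

A nonnegative concave function vanishing at the centre of a ball vanishes on the ball. So if $\mathbb{R}^n\setminus S$ is connected, every nonzero nonnegative $S$-concave function is positive on it.

The first proposition shows that minimality depends only on the screen.

**Proposition 1.** *A pair $(A,B)$ of polytopes has a reduction if and only if there is a nonzero nonnegative $S(A,B)$-concave function. It has a polytopal reduction if and only if there is such a function which is piecewise linear.*

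**Proof.** Write $S=S(A,B)$. If $p_A-\varphi$ and $p_B-\varphi$ are sublinear, then $\varphi$ is Lipschitz. It is locally concave off the walls of $A$, and also off the walls of $B$. By Remark 1 it is $S$-concave.

Conversely, let $\varphi$ be $S$-concave with Lipschitz constant $L$. Choose $\epsilon>0$ such that every edge of $A$ and $B$ has length at least $2L\epsilon$. Almost every line meets $S$ transversally in finitely many points $x$, each with the following properties:

- near $x$ the set $S$ coincides with a hyperplane $H$;
- $x$ is relatively interior to a wall of $A$ contained in $H$;
- $\varphi|_H$ is differentiable at $x$.

At such a point $\varphi'(x;\cdot)$ is superlinear on each closed half-space bounded by $H$ and linear on $H$. Hence it is linear on each half-space. Let $d$ be the direction of the line and $\nu$ a unit normal of $H$. The slope of $\varphi$ along the line jumps at $x$ by at most $2L|\langle\nu,d\rangle|$. The slope of $p_A$ jumps by $|\langle\nu,d\rangle|$ times the length of an edge.

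Thus $p_A-\epsilon\varphi$ is convex on almost every line, and so is convex by continuity. The same holds for $p_B-\epsilon\varphi$. ∎

Every rational screen arises in this way.

**Proposition 2.** *From a screen $S$ with rational walls one can construct rational polytopes $A,B$ with $S(A,B)=S$.*

**Proof.** Subdivide $S$ into simplicial walls
$$W=\{x\mid \langle e_W,x\rangle=0,\ \langle l_i,x\rangle\le0,\ i=1,\dots,n-1\},$$
where $e_W,l_1,\dots,l_{n-1}$ is a rational basis depending on $W$. In the simplex $A_W=\operatorname{conv}\{e_W,-e_W,l_1,\dots,l_{n-1}\}$, the edge $[-e_W,e_W]$ has normal cone $W$. Multiply the $l_i$ by generic positive rationals, so that no other edge of $A_W$ is parallel to any $e_{W'}$.

Put $A=\sum_W A_W$ and $B=\sum_W[-e_W,e_W]$. The walls of a Minkowski sum cover the same set as the walls of its summands. Hence $S(A,B)=S$. ∎

In $\mathbb{R}^3$ only finitely many values of an $S$-concave function matter.

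**Proposition 3.** *Let $S$ be a union of 2-dimensional cones of a complete simplicial fan $\Sigma_0$ in $\mathbb{R}^3$, and let every component of $\mathbb{R}^3\setminus S$ contain a generator of $\Sigma_0$. If a nonzero nonnegative $S$-concave function exists, then there is one which is linear on the cones of a complete simplicial fan with the same generators.*

**Proof.** Let $\varphi$ be such a function. Consider the complete simplicial fans with the given generators in which $S$ is a union of cones. Choose one for which the piecewise linear interpolant $\psi$ of $\varphi$ has the largest integral over the unit sphere. Clearly $\psi\ge0$. The function $\varphi$ is positive on some component of $\mathbb{R}^3\setminus S$, so $\psi\neq0$.

Let $\operatorname{cone}(r,s)\not\subset S$ be the common face of the cones $\operatorname{cone}(a,r,s)$ and $\operatorname{cone}(b,r,s)$ of this fan. Scale $a,b$ so that $a+b=\alpha r+\beta s$. Concavity of $\psi$ across the common face means
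$$\varphi(a)+\varphi(b)\le\alpha\varphi(r)+\beta\varphi(s).$$
If $\alpha,\beta>0$ and this fails, replacing the diagonal $\operatorname{cone}(r,s)$ by $\operatorname{cone}(a,b)$ increases the integral, a contradiction.

Otherwise we may assume $\beta\le0$. Put $b'=b+\alpha^-r+|\beta|s$, where $\alpha^\pm=\max(\pm\alpha,0)$. Then $a+b'=\alpha^+r$. For $\epsilon>0$ the segment $[a,b']+\epsilon(r+s)$ lies in the interiors of the two cones and the relative interior of their common face, so it misses $S$. By Remark 1,
$$\alpha^+\varphi(r)\ge\varphi(a)+\varphi(b')\ge\varphi(a)+\varphi(b)+\alpha^-\varphi(r)+|\beta|\varphi(s).$$
This is the required inequality. ∎

In $\mathbb{R}^4$ the boundary of a wall is 2-dimensional, and the values of $\varphi$ there are functions of one variable. We use them as unknowns.

**Definition 2.**

(i) A *system* is a finite list of inequalities
$$u_i(\sigma(t))\ \ge\ \sum_{l=1}^{m} a_l\,u_{j_l}(\tau_l(t)),\qquad 0\le t\le1,$$
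where $m\ge1$, the $a_l$ are positive rationals, and $\sigma,\tau_l$ are nonconstant rational affine maps of $[0,1]$ into itself.

(ii) A *solution* consists of nonnegative Lipschitz functions $u_i$ on $[0,1]$ satisfying the inequalities.

(iii) A solution is *regular* if its values lie in $[1,6]$ and all the functions $u_i\circ\sigma$, $u_{j_l}\circ\tau_l$ occurring in the system are concave.

We fix a system and split it. If a right side has the form $f_1+f_2+\cdots$, we introduce new unknowns $v,v',v''$, replace $f_1+f_2$ by $v''$, and append the inequalities $v\ge f_1$, $v'\ge f_2$, $v''\ge v+v'$. We repeat this until each original inequality has one term on the right. The split system consists of
$$\text{transfers }\ u_i\circ\sigma\ge a\,u_j\circ\tau\qquad\text{and}\qquad\text{additions }\ u_i\ge u_j+u_k.$$
Different additions have disjoint triples of indices. In an addition, $u_j$ and $u_k$ occur on no other right side, and $u_i$ on no other left side.

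Solutions of the split system give solutions of the original one. A regular solution of the original system extends to the split system, with equality in the appended inequalities. Both sides of every inequality are then concave and take values in $[k_0,k_1]$, where the rationals $0<k_0<k_1$ can be computed from the system alone.

**Definition 3.**

(i) A *track* is an affine map $[0,1]\to\mathbb{R}^4$. A *block* is a pair $(Y,Z)$ of tracks such that $Y(0),Y(1),Z(0),Z(1)$ is a basis. We write $(y,z)=(y_0,y_1,z_0,z_1)$ for the coordinates in this basis. The segments $[Y(t),Z(t)]$ are the *rulings* of the block.

(ii) A *body* of a block is the cone $\{y\ge0,\ z\ge0\}$ with one of the two sets $\{y_0>z_0,\ y_1<z_1\}$, $\{y_0<z_0,\ y_1>z_1\}$ removed.

(iii) A *layout* consists of tracks, called *nodes*: one node $X_i$ for each unknown $u_i$, and three nodes $X^1,X^2,X^3$ for each transfer. They are subject to the following requirements.

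- For an addition, $X_i=X_j+X_k$ and $(X_j,X_k)$ is a block. This block *leaves* $X_j$ and $X_k$ and *enters* $X_i$.
- For a transfer, put $X^0=aX_j\circ\tau$ and $X^4=X_i\circ\sigma$. Each $(X^{h-1},X^h-X^{h-1})$, $h=1,\dots,4$, is a block. It *leaves* $X^{h-1}$ and *enters* $X^h$, where $X^0$ counts as the node $X_j$ and $X^4$ as the node $X_i$.

The *plane* of a node is the 2-dimensional subspace spanned by its values.

**Remark 2.** Every ruling is a limit of segments in the interior of the body. Indeed, suppose the first set was removed, and translate the ruling by the vector with coordinates $\epsilon(1,2,2,1)$. All coordinates become positive, and $y-z=\mu(1-t,t)+(-\epsilon,\epsilon)$ with $|\mu|\le1$. Thus $y_0\ge z_0$ forces $\mu>0$, while $y_1\le z_1$ forces $\mu<0$. The other case is symmetric.

The blocks can be placed so that they do not disturb one another.

**Proposition 4.** *One can construct a rational layout and a body for each block such that:*

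(a) *the bodies of blocks with no common node meet only in $0$;*

(b) *if two blocks have a common node and at least one of them leaves it, their bodies meet only within the plane of that node;*

(c) *if transfers enter $X_i$, some linear projection $\pi_i$ onto the plane of $X_i$ annihilates the track $Z$ of every block entering $X_i$.*

**Proof.** These properties are decidable for rational data. It suffices to prove existence, since a search then finds the layout.

Our tracks have the form $v+\delta\xi(t)$, where $\xi$ is affine and $\delta>0$ is chosen last. Call $v$ the *base* and $d=\xi(1)-\xi(0)$ the *direction*. All nodes $X^1,X^2$, and all $X_i$ not determined by an addition, are taken to be $v+\delta td$ with free parameters $v,d$. For each $i$ take two more free vectors $n_i,n_i'$. For a transfer into $X_i$ put
$$X^3(t)=X^4(t)-\zeta-\delta t\zeta',$$
where $\zeta,\zeta'$ are linear combinations of $n_i,n_i'$ with free coefficients. All bases and directions are polynomials in the parameters.

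For a block let $E$ be the span of the bases of its nodes. We require:

- (G1) in every block, the bases and directions of $Y$ and $Z$ are linearly independent;
- (G2) $E\cap E'=\{0\}$ for blocks with no common node;
- (G3) for two blocks with a common node of direction $d$, the hyperplanes $E+\mathbb{R}d$ and $E'+\mathbb{R}d$ are different;
- (G4) if a block enters a node of direction $d$, then the other nodes of all blocks leaving that node have their bases strictly on one side of $E+\mathbb{R}d$.

Each instance of (G1)–(G3) says that four vectors are independent. They are, respectively, the bases and directions of two nodes of a block; the bases of two nodes from each of two blocks; and the base and direction of the common node together with one further base from each block.

In every case the four vectors can be prescribed arbitrarily by a choice of the parameters. Indeed, they never involve all three nodes of an addition. At most two of them belong to nodes of type $X^3$, and those can be adjusted through the vectors $n_i,n_i'$. So (G1)–(G3) hold on a dense open set of parameters.

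At a node left by just one block, (G4) follows from (G3). If several blocks leave a node, they are first blocks of transfers. Move the bases of their nodes $X^1$ so that all coincide with one of them. Then the open condition (G4) holds at all such nodes, and a small perturbation restores (G1)–(G3). Fix rational parameters satisfying all four conditions.

For small $\delta$, (G1) shows that we have a layout. It also gives (c), with kernel $\operatorname{span}(n_i,n_i')$. As $\delta\to0$, the unit vectors of a body accumulate only in $E$, so (G2) gives (a).

For (b), consider a node with base $v$ and direction $d$. Its plane tends to $\operatorname{span}(v,d)$. Project along its plane onto a fixed complement of $\operatorname{span}(v,d)$, and denote the projection by a bar. The body of a leaving block projects into a narrow cone around a ray. By (G3) different leaving blocks give different rays. For an entering block we have $\bar Z=-\bar Y$, so
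$$\bar x=(y_0-z_0)\bar Y(0)+(y_1-z_1)\bar Y(1).$$
The two sets in Definition 3(ii) are therefore the preimages of the two components of the complement of the narrow double cone $\pm\operatorname{cone}(\bar Y(0),\bar Y(1))$. By (G4), for small $\delta$ one component contains the narrow cones of all leaving blocks, apart from $0$. We remove its preimage. The projections of any two bodies in (b) now meet only in $0$. ∎

Let $\Omega$ be the union of the bodies. A regular solution can be spread over $\Omega$.

**Proposition 5.** *Every regular solution yields a function $\varphi_0$ on $\Omega$ which, on each body, is the restriction of a homogeneous concave Lipschitz function on $\{y\ge0,\ z\ge0\}$ and satisfies*
$$k_0(y_0+y_1)\le\varphi_0\le k_1(y_0+y_1+z_0+z_1).$$
*If the solution is piecewise linear, so is $\varphi_0$.*

**Proof.** If $f$ is concave and Lipschitz on $[0,1]$, then
$$\hat f(y)=(y_0+y_1)\,f\Big(\frac{y_1}{y_0+y_1}\Big),\qquad \hat f(0)=0,$$
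is homogeneous, concave and Lipschitz for $y\ge0$.

On the body of an addition put $\varphi_0=\hat u_j(y)+\hat u_k(z)$. For a transfer write $f=a\,u_j\circ\tau$ and $g=u_i\circ\sigma$, so that $f\le g$. On its first body put
$$\varphi_0=\min\big(\hat g(y),\ \hat f(y)+k_1(z_0+z_1)\big),$$
and on the other three put $\varphi_0=\hat g(y)$. Only the consistency of these formulas needs proof.

Assign $u_i$ to the node $X_i$, and $g$ to the nodes $X^1,X^2,X^3$. A body meets the plane of one of its nodes where $z=0$, $y=0$ or $y=z$. There the formulas give $\varphi_0(sX(t))=s\,u(t)$, with $X$ the node and $u$ its function. This settles the intersections in Proposition 4(a) and (b).

Two blocks entering the same node are last blocks of transfers into some $X_i$. On both bodies, $\pi_ix=sX_i(t)$ for some $s\ge0$ and $t\in[0,1]$, and $\varphi_0(x)=s\,u_i(t)$. So these formulas agree as well. ∎

Enclosing the bodies in walls would not suffice, because every enclosed convex cone supports a tent function, and hence a reduction. In the next proof we pierce the walls to make the complement of the screen connected.

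**Proposition 6.** *From a system one can construct a pair $(A,B)$ of rational polytopes in $\mathbb{R}^4$ such that:*

(i) *if $(A,B)$ has a reduction, the system has a solution in which every left side is positive at $t=\frac12$;*

(ii) *if the system has a regular solution, $(A,B)$ has a reduction, which can be chosen polytopal if the solution is piecewise linear.*

**Proof.** By Propositions 1 and 2 it suffices to construct a suitable screen $S$.

Take a complete rational fan of pointed cones in which every body is a union of cones, and let $\Sigma$ be its barycentric subdivision. A cone of $\Sigma$ whose generators all lie in $\Omega$ lies in a single body. Let $S_0$ be the union of the 3-dimensional cones of $\Sigma$ which meet the interior of no body.

Let $R$ be the cone over all rulings. The part of $R$ coming from one block is $\{y,z\ge0,\ y_0z_1=y_1z_0\}$. So $R$ is closed, contains the face $y=0$ of each block, and is nowhere dense in every wall.

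Suppose for the moment that a regular solution is given. Expand $x$ in the generators of a cone of $\Sigma$ containing it. Let $x'$ be the part belonging to generators in $\Omega$, and $\ell(x)$ the sum of the other coefficients. The function
$$\varphi_1(x)=\varphi_0(x')+\ell(x)$$
is continuous, extends $\varphi_0$, and is concave and Lipschitz on each cone of $\Sigma$. By Proposition 5 and Remark 1 it is $S_0$-concave. On each cone it lies between two computable linear functions which do not depend on the solution. On that cone the lower one is positive outside $R$.

For each 3-dimensional cone $W\subset S_0$ of $\Sigma$, choose rational linear coordinates $(x_0,\dots,x_3)$ in which $W\subset\{x_3=0\}$ and $(1,0,0,0)$ is a relatively interior point of $W$ outside $R$. Put
$$m(x)=\max(|x_1|,|x_2|,|x_3|),\qquad U_W=\{m\le x_0\}.$$
Scale the coordinates so that $U_W\setminus\{0\}$ misses $R$, the other 3-dimensional cones of $\Sigma$, and the other cones $U_{W'}$. From the linear bounds compute rationals $0<k<K$ such that
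$$kx_0\le\varphi_1\le Kx_0\quad\text{on }U_W$$
for every regular solution, if there is one. Let $\epsilon=k/(2K)$.

We obtain $S$ from $S_0$ by making two changes for every $W$. First we remove the set $\{m<\epsilon x_0\}$. Then we add the twelve walls
$$\{\pm x_i=\pm x_j=m\le x_0/2\},\qquad 1\le i<j\le3.$$
The result is a rational screen.

We claim that $\mathbb{R}^4\setminus S$ is connected. Let $C$ be a 4-dimensional cone of $\Sigma$. Its interior stays connected after removal of the sets $\{m\le x_0/2\}$, since paths can be diverted through the half-shells $\{x_0/2<m<x_0\}\cap\operatorname{int}C$. A point of $\operatorname{int}C\setminus S$ inside a removed set can be moved out without meeting $S$, by dilating $(x_1,x_2,x_3)$. Thus $\operatorname{int}C\setminus S$ is connected. Two adjacent cones are joined directly if their common facet is not in $S_0$. Otherwise they are joined by the segment $\{(1,\epsilon/2,0,x_3)\mid |x_3|\le\epsilon/4\}$. The claim follows.

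(i) Let $\varphi\ge0$ be nonzero and $S$-concave. The rulings miss all $U_W$, so by Remark 2 they are limits of segments disjoint from $S$. Hence $\varphi$ is concave on them, and in every block
$$\varphi(Y(t)+Z(t))\ge\varphi(Y(t))+\varphi(Z(t))\ge\varphi(Y(t)).$$
Therefore the functions $u_i=\varphi\circ X_i$ solve the split system. The point $\frac14Y(\frac12)+\frac34Z(\frac12)$ lies in $R$ and in the interior of the body, hence outside $S$. By Remark 1, $\varphi$ is positive there. By concavity it is positive at the midpoint of the same ruling, which proves (i).

(ii) Put $\varphi=\min(\varphi_1,2Km)$ on each $U_W$, and $\varphi=\varphi_1$ elsewhere. In $U_W$ we have $\varphi=\varphi_1$ where $m\ge x_0/2$, and $\varphi=2Km$ where $m\le\epsilon x_0$. So $\varphi$ is nonzero, nonnegative, homogeneous and Lipschitz.

Let $x\in U_W\setminus S$. If $m(x)<\epsilon x_0$, then $\varphi$ is linear near $x$. If $\epsilon x_0\le m(x)\le x_0/2$, then near $x$ the function $\varphi_1$ is concave and $m$ is linear. All remaining points outside $S$ lie outside $S_0$, and $\varphi=\varphi_1$ near them. Thus $\varphi$ is $S$-concave. Every step preserves piecewise linearity. ∎

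It remains to make systems compute.

**Definition 4.** Let $\Gamma^*$ be the set of words over a finite alphabet $\Gamma$. A function $F:\Gamma^*\to\mathbb{Q}$ is *recognizable* if it is given as $F(w)=l^TM_wb$, where $l,b$ are rational vectors, the $M_a$ $(a\in\Gamma)$ are rational matrices, and $M_{a_1\dots a_k}=M_{a_1}\cdots M_{a_k}$.

Indicators of regular languages are recognizable. So are sums and pointwise products of recognizable functions, by direct sums and tensor products of the matrices [2].

**Proposition 7.** *From a recognizable $F$ one can compute a rational $\omega\in(0,1)$ for which*
$$\theta(\epsilon)=\sum_{w\in\Gamma^*}\omega^{|w|}\max(0,F(w)+\epsilon)$$
*is finite and continuous. For every rational $r\ge0$ one can then construct a pair $(A,B)$ of rational polytopes in $\mathbb{R}^4$ such that:*

(i) *$(A,B)$ has a reduction if and only if $\theta(\epsilon)\le r$ for some $\epsilon>0$;*

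(ii) *if $\theta(0)<r$, then $(A,B)$ has a polytopal reduction.*

**Proof.** *Preparation.* Replace $M_a$ by $\begin{pmatrix}0&l^TM_a\\0&M_a\end{pmatrix}$ and $b$ by $(l^Tb,b)$, so that $F(w)$ is the first coordinate of $M_wb$. Next replace each matrix entry $x$ by $\begin{pmatrix}x^+&x^-\\x^-&x^+\end{pmatrix}$ and each entry $x$ of $b$ by $(x^+,x^-)$. The data are now nonnegative, and
$$F(w)=(M_wb)_1-(M_wb)_2.$$
Insert a new coordinate, numbered 3, as a direct summand on which every $M_a$ acts as the identity. Its initial value is a parameter $b_3=\epsilon$.

Let $\Gamma=\{0,\dots,g-1\}$, $\beta=1/(8g)$ and $\rho=1/(2g)$. Choose a rational $\kappa\in(0,1)$ such that all row sums of all $\kappa M_a$ are at most $\beta^2$. Add a coordinate numbered 0, with $b_0=0$. Extend $\kappa M_a$ to a nonnegative matrix $P_a$ whose row sums all equal $\beta^2$ and whose row 0 is $(\beta^2,0,\dots,0)$.

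Choose a rational $\eta>0$ with $\eta b_i\le1/144$ for all $i$ whenever $\epsilon\le1$. Put $\gamma(w)=\eta P_wb$ and $\omega=\rho\kappa$. Then
$$\gamma_0(w)=0,\qquad \gamma_1(w)+\gamma_3(w)-\gamma_2(w)=\eta\kappa^{|w|}(F(w)+\epsilon),$$
and $0\le\gamma_i(w)\le\beta^{2|w|}/144$ for $0\le\epsilon\le1$. Since $\sum_w\rho^{|w|}=2$, the function $\theta$ is finite and continuous.

The maps $\sigma_a(t)=\beta(2a+t)$ send $[0,1]$ onto disjoint subintervals of $[0,\frac14]$. Write $\sigma_{a_1\dots a_k}=\sigma_{a_1}\circ\dots\circ\sigma_{a_k}$ and $t_w=\sigma_w(\frac12)$. For $q(t)=1+t(1-t)$, a direct calculation gives
$$q(\sigma_a(t))=\beta^2q(t)+\alpha_a+\alpha_a'(1+t)$$
with positive rationals $\alpha_a,\alpha_a'$.

The positive number $Q=\sum_w\rho^{|w|}(2q(t_w)+\gamma_2(w))$ does not depend on $\epsilon$. It is a computable rational. Indeed, $\sigma_a$ acts on $(1,t,t^2)$ by a triangular matrix with diagonal $1,\beta,\beta^2$, so $Q$ is obtained by summing two convergent geometric series of rational matrices. We have
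$$\sum_w\rho^{|w|}\Big(2q(t_w)+\max\big(\gamma_1(w)+\gamma_3(w),\gamma_2(w)\big)\Big)=Q+\eta\,\theta(\epsilon).\tag{$*$}$$

*The system.* We apply Proposition 6 to the following inequalities in the unknowns $c,\lambda,e,u_i,s$, omitting terms with coefficient zero:

$$c(t)\ge c(\tfrac t2),\qquad c(\tfrac t2)\ge c(t),\tag{1}$$

$$\lambda(\tfrac t2)\ge\tfrac12\lambda(t)+\tfrac12c(t),\qquad \lambda(\tfrac{1+t}2)\ge\tfrac12\lambda(t)+c(t),\tag{2}$$

$$e(\tfrac{2+t}4)\ge\tfrac12e(\tfrac{1+t}2)+\tfrac12\lambda(t),\tag{3}$$

$$\begin{aligned}u_i(\tfrac{1+t}2)&\ge\tfrac12\lambda(1-t)+(\tfrac14+\eta b_i)\,c(t)\qquad(i\ne3),\\ u_3(\tfrac{1+t}2)&\ge\tfrac12\lambda(1-t)+\tfrac14e(\tfrac{1-t}2),\end{aligned}\tag{4}$$

$$u_i(\sigma_a(t))\ge\alpha_ac(t)+\alpha_a'\lambda(t)+\sum_j(P_a)_{ij}u_j(t),\tag{5}$$

$$\begin{aligned}s(t)&\ge u_1(t)+u_3(t)+\rho\sum_as(\sigma_a(t)),\\ s(t)&\ge u_2(t)+u_0(t)+\rho\sum_as(\sigma_a(t)),\end{aligned}\tag{6}$$

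$$c(t)\ge\frac{s(t)+s(1-t)}{2(Q+\eta r)}.\tag{7}$$

The parameter $\epsilon$ does not occur in the system. It will be read off from $e(\frac12)$.

*Necessity in* (i). Take a solution as in Proposition 6(i). By (1) and continuity, $c$ is a positive constant, and we scale it to $1$. By (2), the infimum $\mu$ of $\lambda(t)-1-t$ satisfies $\mu\ge\mu/2$. So $\lambda(t)\ge1+t$.

By (3), the function $h(t)=e(\frac{1+t}2)$ satisfies
$$h(\tfrac t2)\ge\tfrac12\big(h(t)+1+t\big).\tag{8}$$
Thus $h(0)\ge1$. If $h(0)=1$, the quotient $(h(t)-1)/t$ grows by at least 1 whenever $t$ is halved, which is impossible for a Lipschitz function. Hence $e(\frac12)=h(0)=1+4\eta\epsilon$ with some $\epsilon>0$.

For this $\epsilon$ we have $u_i(t_w)\ge q(t_w)+\gamma_i(w)$. This follows from (4) at $t=0$ for the empty word, and from (5) by induction for the other words. Iterating (6) and using $(*)$ gives $s(\frac12)\ge Q+\eta\theta(\epsilon)$. By (7), $s(\frac12)\le Q+\eta r$. So $\theta(\epsilon)\le r$.

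*Sufficiency in* (i). Since $\theta$ is nondecreasing, $\theta(\epsilon)\le r$ for all small $\epsilon>0$. Put $c=1$ and $\lambda(t)=1+t$.

The continuous concave function $h_0(t)=1-t\log_2t$ satisfies (8) with equality. For small $\xi>0$ take a concave piecewise linear $h$ with $h_0+\xi\le h\le h_0+2\xi$. It satisfies (8). Put $e(\frac{1+t}2)=h(t)$, and $e=h(0)$ on $[0,\frac12]$. Define $\epsilon>0$ by $h(0)=1+4\eta\epsilon$, and take $\xi$ so small that $\epsilon\le1$ and $\theta(\epsilon)\le r$. Now (1)–(3) hold.

Let $\chi(t)=\max\big(0,1-36(t-\frac12)^2\big)^2$. This $C^1$ function is supported in $[\frac13,\frac23]$, has $\chi(\frac12)=1$, and satisfies $|\chi''|\le288$ except at two points. The functions $\chi_w=\chi\circ\sigma_w^{-1}$ have pairwise disjoint supports. Put
$$u_i=q+\sum_w\gamma_i(w)\chi_w,\qquad v=2q+\sum_w\max\big(\gamma_1(w)+\gamma_3(w),\gamma_2(w)\big)\chi_w,$$
$$s=\sum_w\rho^{|w|}\,v\circ\sigma_w.$$
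By the bound on $\gamma_i(w)$, the partial sums defining $u_i$ and $v$ have second derivatives in $[-4,0]$ and $[-8,0]$ respectively. So $u_i$, $v$ and $s$ are concave and Lipschitz. Moreover $1\le u_i\le1.26$ and $4\le s\le5.1$.

The right sides of (4) are affine. They equal the concave left sides at $t=0$ and are smaller at $t=1$, so (4) holds. We have equality in (5), because $\gamma(aw)=P_a\gamma(w)$ and the row sums of $P_a$ equal $\beta^2$. The identities
$$v=\max(u_1+u_3,\,u_2+u_0),\qquad s=v+\rho\sum_as\circ\sigma_a$$
give (6). Finally, concavity and $(*)$ give
$$\tfrac12\big(s(t)+s(1-t)\big)\le s(\tfrac12)=Q+\eta\theta(\epsilon),$$
and hence (7).

The function $e$ is concave on each half of $[0,1]$, and each of its occurrences involves only one half. So the solution is regular, and Proposition 6(ii) applies.

*Proof of* (ii). In the preceding construction we can now arrange $\theta(\epsilon)<r$. For $\zeta>0$ replace each $u_i$ by a concave piecewise linear function between $u_i+\zeta$ and $u_i+2\zeta$. Replace $s$ by such a function between $s+10\zeta$ and $s+12\zeta$. Inequalities (4)–(6) persist, since $2\beta^2\le1$ and $\rho g=\frac12$. For small $\zeta$, so do (7) and regularity. The solution is now piecewise linear. ∎

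We model computations by *queue automata*. Such an automaton has finitely many states, of which one is initial and some are marked. Its queue initially holds a nonempty word $x_0$ over an alphabet $\Delta$. For each state and each first letter of the queue there is at most one transition $\tau$. It deletes this letter $\mathrm{in}(\tau)$, appends a nonempty word $\mathrm{out}(\tau)$, and sets the next state. If there is no transition, the automaton halts.

Queue automata simulate Turing machines by circulating the tape through the queue, so their halting problem is undecidable. Deciding whether marked states are visited infinitely often is $\Pi^0_2$-complete, because so is deciding whether a recursively enumerable set is infinite [15].

**Proposition 8.** *From a queue automaton one can construct an integer $D\ge1$ and an integer-valued recognizable function $G\le1$ with the following property. If the automaton makes at least $k\ge0$ steps and is in a marked state after $k$ steps, then exactly one word $w$ of length $D(k+1)$ has $G(w)=1$. No other word has $G(w)=1$.*

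**Proof.** Let $D$ be the greatest length of the words $x_0$ and $\mathrm{out}(\tau)$. Let $\Gamma$ consist of the transitions, the letters of $\Delta$ and a symbol $\#$. Consider the regular language $L$ of words $w=\tau_1\dots\tau_k\,x\,\#^j$, where $x\in\Delta^*$, $j\ge0$, and $\tau_1\dots\tau_k$ is a path in the state graph from the initial state to a marked one.

The queue is never empty. By induction on the steps, the equation
$$x_0\,\mathrm{out}(\tau_1)\cdots\mathrm{out}(\tau_k)=\mathrm{in}(\tau_1)\cdots\mathrm{in}(\tau_k)\,x$$
therefore holds exactly when $\tau_1,\dots,\tau_k$ are the first $k$ steps and $x$ is the resulting queue. In that case $k+|x|\le D(k+1)$, so exactly one $j$ gives $|w|=D(k+1)$.

Read the two sides as integers $V_1(w),V_2(w)$ in base $|\Delta|+1$, with the letters of $\Delta$ as the nonzero digits. Each letter of $w$ contributes a fixed, possibly empty, word to each side, which defines $V_1,V_2$ on all of $\Gamma^*$. Put $V_3(w)=|w|-D(k+1)$, where $k$ counts the transitions in $w$. Appending a letter changes each $V_i$ by an affine map, so the $V_i$ are recognizable. Take
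$$G=\mathbf 1_L-(V_1-V_2)^2-V_3^2.\qquad ∎$$

We can now prove the main results.

**Theorem 1.** *For $n\le3$, minimality of a pair of rational polytopes in $\mathbb{R}^n$ is decidable in polynomial time.*

**Proof.** We may assume $n=3$. Cut $\mathbb{R}^3$ by the coordinate planes and by the planes through $0$ orthogonal to the edges of $A$ and $B$. The barycentric subdivision $\Sigma_0$ of this fan satisfies the assumptions of Proposition 3 for $S=S(A,B)$.

Now cut $\mathbb{R}^3$ by all planes spanned by two generators of $\Sigma_0$, and let $\Sigma_1$ be the barycentric subdivision of the result. It can be computed in polynomial time, and it refines every fan considered in Proposition 3.

By Propositions 1 and 3, the pair has a reduction exactly when there are nonnegative values at the generators of $\Sigma_1$, with sum 1, whose interpolant is concave across every 2-dimensional cone not contained in $S$. This is a linear program of polynomial size. ∎

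**Theorem 2.** *For every $n\ge4$, the set of minimal pairs of rational polytopes in $\mathbb{R}^n$ is $\Pi^0_2$-complete. In particular, minimality is undecidable.*

**Proof.** For hardness it suffices to treat $n=4$. Given a queue automaton, apply Proposition 7 to $F(w)=G(w)-1-2^{-|w|}$ and $r=0$. The resulting pair has a reduction exactly when some $\epsilon>0$ satisfies
$$\epsilon\le1-G(w)+2^{-|w|}\quad\text{for all }w.$$
This happens exactly when $G(w)=1$ for only finitely many $w$. So the pair is minimal if and only if the automaton visits marked states infinitely often.

For the upper bound, note that $(A,B)$ has a reduction exactly when there is a closed rational half-space $H\not\supset A$ such that $A+D=B+C$ for some nonempty compact convex sets $C\subset A\cap H$ and $D\subset B$. For each $k$ fix computable finite rational $1/k$-nets in $A\cap H$ and in $B$.

By the Blaschke selection theorem, such $C,D$ exist if and only if, for every $k$, there are polytopes $C_k,D_k$ with vertices in these nets for which the Hausdorff distance between $A+D_k$ and $B+C_k$ is at most $2/k$. For given $H$ and $k$ this is decidable. So non-minimality is a $\Sigma^0_2$ property. ∎

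Restricting attention to polytopes does not remove the difficulty.

**Theorem 3.** *From a queue automaton one can construct a pair of rational polytopes in $\mathbb{R}^4$ which has a polytopal reduction if the automaton halts, and is minimal otherwise. Hence, for every $n\ge4$, it is undecidable whether a pair of rational polytopes in $\mathbb{R}^n$ has a polytopal reduction.*

**Proof.** Mark all states, and apply Proposition 7 to $F=G$ and $r=\omega^D/(1-\omega^D)$. By Proposition 8, $\theta(0)$ is the sum of $\omega^{D(k+1)}$ over those $k\ge0$ for which the automaton makes at least $k$ steps. If it halts, then $\theta(0)<r$. Otherwise $\theta(\epsilon)>\theta(0)=r$ for every $\epsilon>0$. ∎

The following corollaries bear on the questions raised in [8]. In both, $n\ge4$ is fixed and $(A,B)$ ranges over pairs of rational polytopes in $\mathbb{R}^n$.

**Corollary 1.** *Neither the minimal nor the non-minimal pairs $(A,B)$ are recursively enumerable. No algorithm, given $(A,B)$, produces a sequence of pairs of rational polytopes whose $k$-th term is within Hausdorff distance $1/k$ of one fixed equivalent minimal pair contained in $(A,B)$.*

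**Proof.** The first assertion follows from Theorem 2. An algorithm as in the second would eventually reveal that the limit differs from $(A,B)$, whenever it does. The non-minimal pairs would then be recursively enumerable. ∎

**Corollary 2.**

(i) *No computable function of $(A,B)$ bounds the least number of vertices in a polytopal reduction, for the pairs that have one.*

(ii) *Some pair $(A,B)$ is not minimal but has no polytopal reduction. No equivalent minimal pair contained in it consists of polytopes.*

**Proof.** By Tarski's theorem [17], the existence of a polytopal reduction with at most $N$ vertices is decidable. So (i) follows from Theorem 3. It also follows that the pairs with a polytopal reduction are recursively enumerable. By Corollary 1 they cannot exhaust the non-minimal pairs, which gives (ii). ∎

In the language of quasidifferentials we obtain the following.

**Theorem 4.** *Consider piecewise linear functions $f:\mathbb{R}^n\to\mathbb{R}$, each given together with a quasidifferential at $0$ consisting of two rational polytopes. Minimality of this quasidifferential is decidable if and only if $n\le3$.*

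**Proof.** Every pair $(A,B)$ of polytopes occurs, since $(A,-B)$ is a quasidifferential of $p_A-p_B$ at $0$. Apply Theorems 1 and 2. ∎

**Example.** Take a queue automaton which runs through the integers and visits a marked state whenever it finds a new pair of twin primes. The proof of Theorem 2 turns it into two rational polytopes in $\mathbb{R}^4$. By the proof of Proposition 2, one is a sum of simplices and the other a sum of segments. They form a minimal pair if and only if there are infinitely many twin primes.

**Open questions.**

1. Is every pair of polytopes in $\mathbb{R}^n$, $n\ge4$, equivalent to some minimal pair of polytopes [13]? By Corollary 2, such a pair cannot always be found inside the given one.

2. Is minimality in $\mathbb{R}^4$ still undecidable when the number of vertices is bounded by a sufficiently large constant?

3. Is it decidable whether all minimal pairs equivalent to a given pair of rational polytopes are translates of one another?
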